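\documentclass[10pt,twocolumn,twoside]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,mathtools,enumitem}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\ord}{ord}
\DeclareMathOperator*{\esssup}{ess\,sup}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cX}{\mathcal{X}}

\title{An Exact Network Criterion for Balance-Preserving Dispatch with Kron's Modeled Transmission Losses and Varying Loads}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines the communication networks on which generators can follow varying loads while covering Kron's transmission losses exactly. The algorithms considered conserve the power mismatch for all values of their auxiliary variables. They may be discontinuous and may use unlimited memory and message size. For every loss matrix and every directed network, such an algorithm exists on some operating region if and only if each varying load is heard by a distributed slack whose members can all evaluate its combined loss factor. For almost every loss matrix this is a bipartite matching test, which a star passes and every incomplete regular network fails. For these matrices, on a strongly connected single-layer network that passes the test at every generator, we also construct a balanced algorithm that tracks the exact optimum after a fixed time. This requires a convexity condition, inactive generator limits, and an operating region that avoids finitely many hyperplanes. For the same matrices and constant loads, we show that a balanced algorithm for $N$ generators cannot respond to the costs at all if the degrees are at most $N/2-1$. A four-generator example illustrates the criterion.
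\end{abstract}

\section{Introduction}
\subsection{Motivation and Literature Survey}
The economic dispatch problem (EDP) asks for the cheapest generation that meets the demand. When a distributed algorithm drives the generators directly, supply should match demand during the transient as well as in the limit. Without losses, this can be arranged on any connected undirected graph, because neighbors can trade equal amounts of power. The idea goes back to center-free resource allocation \cite{ho,xiao} and underlies anytime \cite{cherukuri15} and fixed-time \cite{chenli,baranwal} dispatch. A mistaken trade raises the cost, but it does not disturb the balance.

Transmission losses complicate the picture. They have been included in consensus-based dispatch through an estimate of the mismatch \cite{binetti}, through separable models \cite{lee}, or by adding the realized losses to the demand \cite{cherukuri16,xchen}. These methods restore the balance asymptotically. The anytime method of \cite{mestres} admits nonlinear constraints, provided that they are separable. Kron's formula is not separable: the amount delivered by one more megawatt at a generator depends on the output of all the others.

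The closest work is that of Tripathi, Jain and Behera \cite{tripathi}. Their fixed-time algorithm covers demand and Kron's losses at every instant, for any value of its auxiliary variables, but it sends every generator's power to every other generator. They ask whether this global layer can be removed, and they name directed graphs and fluctuating demand as further problems. Classical lower bounds for decentralized computation \cite{mount,abelson} do not decide the matter, since they concern the size of messages. To our knowledge, no necessary and sufficient condition on the network has been published.

\subsection{Contributions}
We call an algorithm \emph{balanced} if it conserves the power mismatch for all values of its auxiliary variables (Definition~\ref{def:alg}). Our results on this class are the following.
\begin{enumerate}[label=\roman*)]
\item For every loss matrix and every directed network, we give a necessary and sufficient condition for a balanced algorithm to exist on some operating region when loads vary (Theorem~\ref{thm:main}). If any balanced algorithm exists, then a distributed slack with constant participation ratios already gives one.
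\item If the loss matrix has no vanishing minor, the condition is the failure of Hall's marriage condition for the \emph{missing} links. Hence, as soon as one load varies, the global layer of \cite{tripathi} is the only regular power layer that works. Deleting a perfect matching from it is already too much (Corollary~\ref{cor:regular}).
\item For these matrices, on a strongly connected single-layer network with all loads varying, the same condition suffices for tracking the exact optimum after a fixed time (Theorem~\ref{thm:opt}). We assume convexity and inactive limits, and exclude at most $N$ hyperplanes.
\item For these matrices and constant loads, a balanced algorithm on a network with degrees at most $N/2-1$ is independent of the costs (Theorem~\ref{thm:frozen}). Within this class, the question of \cite{tripathi} therefore has a negative answer on sparse networks.
\end{enumerate}
The main step is Lemma~\ref{lem:Q}. It constructs a differential operator that fixes constants and annihilates every rate of delivery that the informed generators can produce. Mixed differences have long been used to annihilate sums of functions that each omit a variable, notably to rule out budget balance in mechanism design \cite{walker}. Those operators also annihilate constants, so they give no information here. The distributed slack is standard in power flow analysis \cite{dhople}. Our estimator combines signum-based tracking \cite{fchen} with the superlinear feedback of fixed-time control \cite{polyakov}.

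\subsection{Paper Structure}
Section~\ref{sec:prelim} sets up the model and recalls two tools. Section~\ref{sec:main} gives the algorithm and the theorems. Section~\ref{sec:example} treats an example, and Section~\ref{sec:conclusion} lists what remains open. Three lemmas are proved in the Appendix.

\paragraph*{Notations}
The set of generators is $\cV=\{1,\dots,N\}$, and $e_k$ is the $k$th unit vector. For $K\subseteq\cV$, $\R^K$ is the space of vectors in $\R^N$ that vanish outside $K$, and $x_K$ is the subvector of $x$ indexed by $K$. The submatrix of $M$ with rows in $K$ and columns in $W$ is $M_{K,W}$. A \emph{box} is a product of $N$ compact intervals of positive length. Derivatives of bounded measurable functions on a box are taken in the sense of distributions on its interior.

\section{Kron's Formula, Problem Description, and Preliminary Results}\label{sec:prelim}
\subsection{Transmission Losses}
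For outputs $P\in\R^N$, Kron's formula gives the losses as
\[
P_L(P)=P^T\cB P+\cB_0^TP+\cB_{00},\qquad \cB=\cB^T .
\]
The power delivered to the loads is $h(P)=\sum_iP_i-P_L(P)$. Its gradient $w=\nabla h$ has the components
\begin{equation}\label{eq:w}
w_i(P)=1-\cB_{i0}-2(\cB P)_i ,
\end{equation}
which are the reciprocals of the penalty factors.

\subsection{Problem Formulation}
The demand is $D(t)=D_0+\sum_kD_k(t)$. Here $D_0$ is a constant that is not metered, and $D_k$ is a Lipschitz load metered by generator $k$. We write $r_k=\dot D_k$. For $k$ in a given set $\cD\subseteq\cV$, the ramp $r_k$ may take any value in $[-\bar r,\bar r]$, where $\bar r>0$. For the other generators, $r_k=0$. On an operating box $\cX$, the EDP is
\begin{equation}\label{eq:edp}
\min_{P\in\cX}\ C(P)=\sum_{i=1}^NC_i(P_i)\quad\text{subject to}\quad h(P)=D .
\end{equation}

As in \cite{tripathi}, the network may have two layers. Both may be directed.
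\begin{itemize}
\item In the \emph{power layer}, generator $i$ hears the current output of every generator outside its \emph{blind set} $\cU_i\subseteq\cV\setminus\{i\}$.
\item In the \emph{auxiliary layer}, the ramp $r_k$ and the auxiliary variable $z_k$ of generator $k$ are heard by its \emph{audience} $\cS_k\ni k$.
\end{itemize}
The variable $z_k$ ranges over an arbitrary nonempty set. It contains the cost function of generator $k$ and everything that it stores, including estimates of distant quantities. Instantaneous forwarding counts as a link. The network is \emph{single-layer} if $i\in\cS_k\Leftrightarrow k\notin\cU_i$, which is the usual model with one directed graph. For $K\subseteq\cV$ we put $\cU(K)=\bigcup_{i\in K}\cU_i$. The network and the loss coefficients are known to everyone.

\begin{definition}\label{def:alg}
An \emph{algorithm} on $\cX$ is a law $\dot P=f(t,P,z,r)$, bounded and measurable in $P\in\cX$ for each $(t,z,r)$, such that $f_i$ does not depend on $P_j$ for $j\in\cU_i$, nor on $(z_k,r_k)$ if $i\notin\cS_k$. It is \emph{balanced} if, for all $t,z,r$,
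\begin{equation}\label{eq:balanced}
w(P)^Tf(t,P,z,r)=\sum_kr_k\quad\text{for almost all }P\in\cX .
\end{equation}
\end{definition}

Our impossibility results place no restriction on how $z$ evolves. In our construction it evolves over the auxiliary layer.

\begin{remark}\label{rem:scope}
Identity \eqref{eq:balanced} says that $h(P)-D$ is conserved. Every $P$ is a feasible dispatch for some value of the unknown $D_0$. Thus \eqref{eq:balanced} expresses that a feasible dispatch stays feasible even if the auxiliary variables are stale, disturbed or wrongly initialized. With constant loads and no losses it becomes $\sum_if_i=0$, the identity used in \cite{ho,xiao,cherukuri15}. The definition excludes schemes that hold the balance only while their estimates are exact, or only by using the exact level of the total demand.
\end{remark}

\subsection{Some Preliminary Results}
\begin{lemma}[Hall \cite{hall}]\label{lem:hall}
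Let $S\subseteq\cV$. There are distinct elements $\pi(i)\in\cU_i$, $i\in S$, if and only if $|\cU(K)|\ge|K|$ for all $K\subseteq S$.
\end{lemma}

We call $K$ \emph{deficient} if $|\cU(K)|<|K|$.

\begin{lemma}[Poincar\'e lemma]\label{lem:poincare}
Let $d_1,\dots,d_p$ be derivatives along linearly independent constant directions. Let $R_1,\dots,R_p$ be homogeneous polynomials of degree $n$ with $d_aR_b=d_bR_a$ for all $a,b$. Then there is a homogeneous polynomial $Z$ of degree $n+1$ with $d_aZ=R_a$ for all $a$, and $Z=0$ if all $R_a$ vanish.
\end{lemma}
\begin{proof}
Choose linear coordinates $(y,y')$ in which $d_a=\partial/\partial y_a$, and take $Z=\int_0^1\sum_ay_aR_a(sy,y')\,ds$.
\end{proof}

\section{Main Results}\label{sec:main}
We first describe the algorithm, which is built from two kinds of vector fields.

\begin{definition}\label{def:slack}
A vector $u\in\R^N$ is a \emph{slack vector} if the affine function $w^Tu$ is not identically zero and
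\begin{equation}\label{eq:slack}
(\cB u)_j=0\quad\text{for all }j\in\cU(\supp u).
\end{equation}
A \emph{trade} led by generator $k$ is a smooth field $F:\cX\to\R^{\cS_k}$ such that $w^TF=0$ and each $F_i$ is independent of $P_{\cU_i}$.
\end{definition}

The entries of a slack vector are participation ratios and may have either sign. By \eqref{eq:w}, condition \eqref{eq:slack} says that every participant can evaluate the combined factor $w(P)^Tu$. It may do so without being able to evaluate its own factor $w_i(P)$.

Suppose that we have slack vectors $u^k\in\R^{\cS_k}$, $k\in\cD$, with $w^Tu^k\ne0$ on $\cX$, and finitely many trades $F^a$. The proposed algorithm is
\begin{equation}\label{eq:alg}
\left\{
\begin{aligned}
E^k(P)&=u^k/\bigl(w(P)^Tu^k\bigr),\\
\dot P&=\sum_{k\in\cD}r_kE^k(P)-\kappa\sum_aF^a(P)\sign(\hat g_a),\\
\dot{\hat s}_i&=-\beta\bigl(1+(\hat s_i-\hat s_{p(i)})^2\bigr)\sign(\hat s_i-\hat s_{p(i)}),
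\end{aligned}\right.
\end{equation}
with gains $\kappa,\beta>0$. The last line is run for each $j\in\cV$ and each signal $s\in\{P_j,C_j'(P_j)\}$. Generator $i$ stores the copy $\hat s_i$, and $p(i)$ is its parent in a spanning tree of the auxiliary layer directed away from $j$. At the root, $\hat s_{p(j)}$ means $s$ itself. The leader of trade $a$ collects its copies into estimates $\hat P$ of $P$ and $\hat G$ of $\nabla C$. It projects $\hat P$ onto $\cX$, sets $\hat g_a=\hat G^TF^a(\hat P)$, and sends $\sign(\hat g_a)$ to its audience.

Solutions are those of the differential inclusion in which each sign may take any value in $[-1,1]$ at zero. They exist locally and can be continued as long as they stay in a compact part of the domain \cite{filippov}.

\begin{remark}\label{rem:balanced}
By Definition~\ref{def:slack}, the law \eqref{eq:alg} uses only permitted information. Since $w^TE^k=1$ and $w^TF^a=0$, it is balanced whatever values the leaders send. The copies affect only the cost.
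\end{remark}

The following assumptions are used only where they are cited. Theorem~\ref{thm:main} needs none of them.

\begin{assumption}[$\cB$-loss coefficients]\label{as:minors}
Every square submatrix of $\cB$ is nonsingular.
\end{assumption}

\begin{assumption}[Cost function]\label{as:cost}
Each $C_i$ is twice continuously differentiable. There are $\sigma,\bar\lambda>0$ such that $C_i''\ge\sigma$, $w_i>0$ and $0\le C_i'\le\bar\lambda w_i$ on $\cX$. Moreover, $\sigma_0\coloneqq\sigma+2\bar\lambda\min\{b_1,0\}>0$, where $b_1$ is the least eigenvalue of $\cB$.
\end{assumption}

\begin{assumption}[Inactive limits]\label{as:interior}
The demand stays in a compact interval on which \eqref{eq:edp} is feasible, with optimal cost $C^\star(D)$. There is $v>0$ such that, for each $D$ in this interval, every feasible point of cost at most $C^\star(D)+2v$ is interior to $\cX$.
\end{assumption}

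\begin{remark}
Assumption~\ref{as:minors} holds on an open set of symmetric matrices of full measure. Indeed, each minor is a polynomial that does not vanish at the Hilbert matrix. In particular, it holds for almost every positive definite $\cB$ with positive entries, however small the losses are.
\end{remark}

Four lemmas precede the theorems.

\begin{lemma}\label{lem:Q}
Let $S\subseteq\cV$, and suppose that $\R^S$ contains no slack vector. Then there is a linear differential operator $Q$ with polynomial coefficients such that $Q1=1$ and
\[
Q(w_ig)=0
\]
for every $i\in S$ and every distribution $g$ with $\partial g/\partial P_j=0$ for all $j\in\cU_i$.
\end{lemma}

A special case shows the idea. Suppose that there are constant directional derivatives $X_i$, $i\in S$, which involve only powers that no member of $S$ hears, and satisfy $X_iw_l=\delta_{il}$ for $l\in S$. Then $Q=1-\sum_iw_iX_i$ works. In general the blind sets may be disjoint, so that no such direction exists.

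\begin{lemma}\label{lem:span}
Let Assumption~\ref{as:minors} hold.
\begin{enumerate}[label=\emph{(R\arabic*)}]
\item $\R^S$ contains a slack vector if and only if $S$ has a deficient subset.
\item Suppose that the network is single-layer and every $\cS_k$ has a deficient subset. Then there are slack vectors $u^k\in\R^{\cS_k}$, $k\in\cV$, with the following property. On every box where no $w^Tu^k$ vanishes, there are finitely many trades whose values span $w(P)^\perp$ at each point.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{lem:rigid}
Let Assumption~\ref{as:minors} hold, and let $|\cU_i|\ge|S|$ for all $i\in S$. Suppose that distributions $g_i$, $i\in S$, on the interior of a box satisfy $\sum_{i\in S}w_ig_i=0$ and $\partial g_i/\partial P_j=0$ for $j\in\cU_i$. Then all $g_i$ vanish.
\end{lemma}

These three lemmas are proved in the Appendix.

\begin{lemma}\label{lem:track}
Let Assumptions~\ref{as:cost} and \ref{as:interior} hold, let the auxiliary layer be strongly connected, and let the trades in \eqref{eq:alg} span $w(P)^\perp$ at each $P\in\cX$. Then \eqref{eq:edp} has a unique solution $P^\star(D)$, and for every $T>0$ there are gains $\kappa,\beta$ with the following property. Every solution of \eqref{eq:alg} that starts from a feasible dispatch of cost at most $C^\star(D(0))+v$, with arbitrary copies, exists for all $t\ge0$ and satisfies
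\begin{align*}
h(P(t))&=D(t)&&\text{for }t\ge0,\\
P(t)&=P^\star(D(t))&&\text{for }t\ge T .
\end{align*}
\end{lemma}

\begin{proof}
For $\lambda\in[0,\bar\lambda]$, the function $C-\lambda h$ has Hessian $\nabla^2C+2\lambda\cB$, so it is $\sigma_0$-strongly convex on $\cX$. An optimum $P^\star$ is interior. Hence $\nabla C(P^\star)=\lambda^\star w(P^\star)$ with $\lambda^\star\in[0,\bar\lambda]$. For feasible $P$, put $V=C(P)-C^\star(D)$. Strong convexity with $\lambda=\lambda^\star$ gives
\begin{equation}\label{eq:growth}
V\ge\tfrac{\sigma_0}{2}\|P-P^\star\|^2 ,
\end{equation}
which proves uniqueness. The equations $\nabla C=\lambda w$, $h=D$ have a nonsingular Jacobian in $(P,\lambda)$, and by strong convexity their solutions in $\cX$ are optimal. By the implicit function theorem, $P^\star$ is continuously differentiable in $D$, and $dC^\star/dD=\lambda^\star$.

Next take $\lambda=w^T\nabla C/\|w\|^2$, evaluated at $P$. This number lies in $[0,\bar\lambda]$, and $q=\nabla C-\lambda w$ is orthogonal to $w$. Strong convexity and $h(P)=h(P^\star)$ yield
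\[
-V\ge q^T(P^\star-P)+\tfrac{\sigma_0}{2}\|P^\star-P\|^2\ge-\frac{\|q\|^2}{2\sigma_0}.
\]
Put $g_a=\nabla C^TF^a=q^TF^a$. The trades span $w^\perp$ and $\cX$ is compact, so $\sum_a|g_a|$ is at least a fixed positive multiple of $\|q\|$. Also, $\nabla C^TE^k$ is Lipschitz on $\cX$ and equals $\lambda^\star$ at $P^\star$. Together with \eqref{eq:growth}, this gives constants $c_1,c_2>0$, independent of $P$ and $D$, such that
\begin{equation}\label{eq:bounds}
\sum_a|g_a|\ge c_1\sqrt V,\qquad|\nabla C^TE^k-\lambda^\star|\le c_2\sqrt V .
\end{equation}

Fix $\kappa$ with $\kappa c_1-N\bar rc_2\ge4\sqrt{2v}/T$. Consider a solution up to the first time, if any, at which $P$ reaches the boundary of $\cX$. It remains feasible by Remark~\ref{rem:balanced}. The signs are bounded, so there is $L>0$, independent of $\beta$ and of the copies, with $|\dot V|\le L$ and $|\dot s|\le L$ for every copied signal $s$. Each copy moves towards its parent's value, so all copies stay bounded. Choose $\beta\ge2L$ so large that $T_0=N\pi/\beta$ satisfies $T_0\le T/2$ and $LT_0\le v$. Then $V\le2v$ up to time $T_0$.

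Once the parent's copy is exact, the error $\varepsilon=\hat s_i-s$ obeys
\[
\tfrac{d}{dt}|\varepsilon|\le-\tfrac\beta2(1+\varepsilon^2)
\]
for almost all $t$ with $\varepsilon\ne0$. It therefore vanishes within time $\pi/\beta$ and stays zero. Induction along the trees shows that $\hat g_a=g_a$ for $t\ge T_0$. From then on, by \eqref{eq:bounds},
\begin{align*}
\dot V&=\sum_{k\in\cD}r_k(\nabla C^TE^k-\lambda^\star)-\kappa\sum_a|g_a|\\
&\le-\frac{4\sqrt{2v}}{T}\sqrt V .
\end{align*}
Thus $V\le2v$ throughout, and by Assumption~\ref{as:interior} the boundary is never reached. Moreover, $V=0$ for $t\ge T_0+T/2$. The claim follows from \eqref{eq:growth}.
\end{proof}

We can now prove the main result.

\begin{thm}\label{thm:main}
For any loss coefficients, any network and any set $\cD$ of varying loads, the following are equivalent.
\begin{enumerate}[label=\emph{(\roman*)}]
\item There is a balanced algorithm on some box.
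\item For each $k\in\cD$, the space $\R^{\cS_k}$ contains a slack vector $u^k$.
\end{enumerate}
If \emph{(ii)} holds, then $\dot P=\sum_{k\in\cD}r_kE^k(P)$ is balanced on every box where no $w^Tu^k$ vanishes. If \emph{(ii)} fails at $k$, then for every box $\cX$ there is $\eta>0$ such that every algorithm on $\cX$ satisfies, for all $t$ and $z$,
\begin{equation}\label{eq:leak}
\max_{r\in\{0,\bar re_k\}}\ \esssup_{P\in\cX}\ \bigl|w^Tf(t,P,z,r)-r_k\bigr|\ge\eta\bar r .
\end{equation}
\end{thm}

\begin{proof}
Assume (ii). Each $w^Tu^k$ is a nonzero affine function, so some box avoids all their zeros. On any such box, the stated law is balanced by Remark~\ref{rem:balanced}.

Now suppose that (ii) fails at $k$, and take $Q$ from Lemma~\ref{lem:Q} with $S=\cS_k$. Let $\varphi$ be a smooth function with integral one and compact support in the interior of $\cX$. Put $\psi=Q^*\varphi$, where $Q^*$ is the formal adjoint. Then $\int\psi=\int\varphi\,Q1=1$.

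Given an algorithm and values of $t$ and $z$, let
\[
g(P)=f(t,P,z,\bar re_k)-f(t,P,z,0).
\]
Only the audience of $k$ hears $r_k$, so $g_i=0$ for $i\notin\cS_k$. Each $g_i$ is independent of $P_{\cU_i}$. Lemma~\ref{lem:Q} gives $Q(w^Tg)=0$, and therefore
\[
\int\psi\,(w^Tg-\bar r)\,dP=-\bar r .
\]
Hence $\esssup|w^Tg-\bar r|\ge\bar r/\|\psi\|_{L^1}$. The function $w^Tg-\bar r$ is the difference of the two errors in \eqref{eq:leak}. So \eqref{eq:leak} holds with $\eta=1/(2\|\psi\|_{L^1})$, which does not depend on the algorithm. In particular, (i) fails.
\end{proof}

\begin{cor}\label{cor:regular}
Let Assumption~\ref{as:minors} hold, and let at least one load vary. In each of the following cases there is no balanced algorithm on any box, even if the auxiliary layer is complete.
\begin{enumerate}[label=\emph{(\alph*)}]
\item There is a permutation $\pi$ of $\cV$ with $\pi(i)\in\cU_i$ for all $i$.
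\item The power layer is not complete, and all its in-degrees and out-degrees are equal.
\item The largest in-degree and the largest out-degree of the power layer sum to less than $N-1$.
\end{enumerate}
\end{cor}

\begin{proof}
By Theorem~\ref{thm:main} and (R1), it suffices to exclude deficient sets. In case (a), $\cU(K)\supseteq\pi(K)$. In case (b), all blind sets have the same size $d\ge1$, and each generator lies in $d$ of them. Counting missing links gives $d|K|\le d|\cU(K)|$. For (c), let $K$ be deficient and $K'=\cV\setminus\cU(K)$. Then $|K|+|K'|\ge N+1$, and every member of $K$ hears every member of $K'$. So some in-degree is at least $|K'|-1$ and some out-degree is at least $|K|-1$, a contradiction.
\end{proof}

\begin{remark}
The number of links does not decide the question. A star passes the test, because its center is a classical slack bus. A complete graph with a perfect matching removed fails it. Special loss matrices can pass on sparse single-layer undirected graphs. If $\cB$ has the sparsity of the graph and $w_k\not\equiv0$, then $u^k=e_k$ is a slack vector, and this includes separable losses. If $\cB^{-1}$ has the sparsity of the graph, then $u^k=\cB^{-1}e_k$ is one.
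\end{remark}

For generic losses on a single-layer network, optimality requires nothing of the graph beyond balance and strong connectivity.

\begin{thm}\label{thm:opt}
Let Assumption~\ref{as:minors} hold, let the network be single-layer and strongly connected, and let $\cD=\cV$. Exactly one of the following holds.
\begin{enumerate}[label=\emph{(\roman*)}]
\item For some $k$, there are distinct elements $\pi(i)\in\cU_i$, $i\in\cS_k$. Then there is no balanced algorithm on any box.
\item There is no such $k$. Then there are at most $N$ hyperplanes, chosen independently of the costs and loads, with the following property. Let $\cX$ avoid them, let Assumptions~\ref{as:cost} and \ref{as:interior} hold, and let $T>0$. Then some algorithm of the form \eqref{eq:alg} is balanced and gives $P(t)=P^\star(D(t))$ for all $t\ge T$, from every initial state allowed in Lemma~\ref{lem:track}.
\end{enumerate}
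The alternative is decided by $N$ bipartite matching computations.
\end{thm}

\begin{proof}
In case (i), $\cS_k$ has no deficient subset. By (R1), $\R^{\cS_k}$ contains no slack vector, and Theorem~\ref{thm:main} applies. In case (ii), every $\cS_k$ has a deficient subset by Lemma~\ref{lem:hall}. Take the slack vectors and trades of (R2), exclude the hyperplanes $w^Tu^k=0$, and apply Lemma~\ref{lem:track}.
\end{proof}

\begin{remark}
Lemma~\ref{lem:track} also covers the architecture of \cite{tripathi}, where all blind sets are empty and the auxiliary layer is undirected and connected. One takes $E^k=e_k/w_k$ and the trades $E^i-E^k$, $i\in\cS_k$. The resulting dispatch equalizes the exact ratios $C_i'/w_i$, whereas the weights in \cite{tripathi} come from a truncated series.
\end{remark}

Finally, suppose that the loads are constant. Standing still is then balanced, so the question is whether a balanced algorithm can react to the costs.

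\begin{thm}\label{thm:frozen}
Let Assumption~\ref{as:minors} hold, and suppose that $|\cU_i|\ge|\cS_k|$ whenever $i\in\cS_k$. This is true if all in-degrees and out-degrees in both layers are at most $N/2-1$. Then every balanced algorithm, even with $\cD=\emptyset$, satisfies
\[
f(t,P,z,0)=f(t,P,z',0)
\]
for all $t,z,z'$ and almost all $P$. In particular, up to null sets, the law governing $P$ is the same for all cost functions.
\end{thm}

\begin{proof}
We can pass from $z$ to $z'$ one component at a time, so assume that they differ only in $z_k$. Let $g=f(t,\cdot,z,0)-f(t,\cdot,z',0)$. Then $g_i=0$ for $i\notin\cS_k$, each $g_i$ is independent of $P_{\cU_i}$, and $w^Tg=0$ almost everywhere. Lemma~\ref{lem:rigid} with $S=\cS_k$ gives $g=0$. The degree bound implies $|\cU_i|\ge N/2\ge|\cS_k|$.
\end{proof}

\section{Numerical Example}\label{sec:example}
We use the four-generator data of \cite{tripathi}, namely
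\[
\cB=10^{-7}\begin{bmatrix}
1200&286&481&321\\
286&1341&511&1251\\
481&511&1539&1463\\
321&1251&1463&1612
\end{bmatrix}
\]
and $\cB_0=10^{-3}[2.0,\,1.0,\,2.5,\,1.5]^T$. We compare two single-layer networks, in each of which every generator hears two of the other three.

\begin{itemize}
\item The ring $1$--$2$--$3$--$4$--$1$ has $\cS_2=\{1,2,3\}$, with blind sets $\{3\}$, $\{4\}$ and $\{1\}$. A slack vector in $\R^{\cS_2}$ would make a principal submatrix of
\[
\begin{bmatrix}481&511&1539\\321&1251&1463\\1200&286&481\end{bmatrix}
\]
singular. The diagonal entries are nonzero, the principal minors of order two are $437700$, $-1615439$ and $183313$, and the determinant is $-1262671124$. By Theorem~\ref{thm:main}, no balanced algorithm exists if the second load varies.

\item Now let $\cU_1=\cU_2=\{4\}$ and $\cU_3=\cU_4=\{1\}$. This network is strongly connected and has the slack vectors
\begin{align*}
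u^1=u^2&=[1251,\,-321,\,0,\,0]^T,\\
u^3=u^4&=[0,\,0,\,-321,\,481]^T .
\end{align*}
On $\cX=[0,300]^4$ (in MW) we have $0.7\le w_i\le1$, so all $w^Tu^k$ are positive. The construction in (R2) uses here only the linear independence of the first and fourth rows of $\cB$. The quadratic costs of \cite{tripathi} satisfy Assumption~\ref{as:cost} with $\sigma=0.164$ and $\bar\lambda=94$, since the row sums give $b_1\ge-4.647\times10^{-4}$. Hence Lemma~\ref{lem:track} applies for any demand range satisfying Assumption~\ref{as:interior}. The balance is kept exactly, although no generator hears enough outputs to evaluate its own penalty factor.
\end{itemize}

\section{Conclusion}\label{sec:conclusion}
Under Kron's formula, a balanced algorithm for varying loads exists on some operating region precisely when each varying load is heard by a distributed slack whose members can evaluate their combined loss factor. For generic losses this is a matching condition. It rules out every incomplete regular power layer and, under the hypotheses of Theorem~\ref{thm:opt}, it also suffices for optimal tracking in a fixed time.

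Three questions remain. For constant loads, Theorem~\ref{thm:frozen} excludes sparse networks, but we have no exact criterion for dense ones. The constant $\eta$ in \eqref{eq:leak} is positive but may be very small on dense networks, and its size determines how well the balance can be approximated. Delays on the links that carry powers, ramps and trade commands have not been treated.

\appendix

\subsection{Proof of Lemma~\ref{lem:Q}}
\begin{proof}
Identify the operator $\sum_\alpha q_\alpha(P)\partial^\alpha$ with the polynomial $Q(P,\xi)=\sum_\alpha q_\alpha(P)\xi^\alpha$. Since $w_i$ is affine, Leibniz's rule shows that the operator $g\mapsto Q(w_ig)$ corresponds to
\[
T_iQ\coloneqq w_i(P)\,Q-2\sum_j\cB_{ij}\frac{\partial Q}{\partial\xi_j}.
\]
The maps $T_i$ commute. Also, $w^Tu\equiv0$ implies $\cB u=0$, and hence $\sum_iu_iT_i=0$. We need a polynomial $Q$ with $Q(P,0)=1$ such that, for each $i\in S$, every monomial of $T_iQ$ contains some $\xi_j$ with $j\in\cU_i$.

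For $W\subseteq\cV$, the \emph{$W$-degree} of a monomial is its total degree in the variables $\xi_j$, $j\in W$. Let $\ord_WR$ be the least $W$-degree of a monomial of $R$, with $\ord_W0=\infty$. Note that
\begin{equation}\label{eq:drop}
\ord_W(T_iR)\ge\ord_WR-1 .
\end{equation}
Put $S(W)=\{i\in S:\cU_i\subseteq W\}$. We construct $Q$ with $Q(P,0)=1$ so that the property
\[
H(W):\qquad\ord_W(T_iQ)\ge2^{|W|}\quad\text{for all }i\in S(W)
\]
holds for every $W$. The lemma then follows from the properties $H(\cU_i)$, $i\in S$.

Start with $Q=1$, and treat the subsets of $\cV$ in order of nonincreasing size. Suppose that $H(W')$ holds for every set $W'$ treated before $W$. We correct $Q$ to obtain $H(W)$ without losing these properties.

\emph{Step 1: Reduction to independent rows.} Choose $I\subseteq S(W)$ such that the rows of $\cB_{I,W}$ form a basis of the row space of $\cB_{S(W),W}$. For each $i\in S(W)\setminus I$ there is a vector $u=e_i-\sum_{a\in I}c_ae_a$ with $(\cB u)_W=0$. Since $\cU(\supp u)\subseteq W$, it satisfies \eqref{eq:slack}. By hypothesis it is not a slack vector, so $w^Tu\equiv0$. Hence $T_i=\sum_{a\in I}c_aT_a$, and it suffices to establish $H(W)$ for the indices in $I$. If $I$ is empty, there is nothing to do.

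\emph{Step 2: Raising the order by one.} Suppose that
\[
n\coloneqq\min_{a\in I}\ord_W(T_aQ)<2^{|W|},
\]
and let $R_a$ be the part of $T_aQ$ of $W$-degree $n$. Write $T_a=d_a+T_a'$, where
\[
d_a=-2\sum_{j\in W}\cB_{aj}\frac{\partial}{\partial\xi_j}
\]
lowers the $W$-degree by one and $T_a'$ preserves it. The terms of $W$-degree $n-1$ in $T_aT_bQ=T_bT_aQ$ give $d_aR_b=d_bR_a$ for $a,b\in I$. For $n=0$, both sides are zero.

The directions of the $d_a$ are linearly independent. Expand the $R_a$ in monomials in $(P,\xi_{\cV\setminus W})$, and apply Lemma~\ref{lem:poincare} to the coefficients of each such monomial. This gives a polynomial $Z$, homogeneous of $W$-degree $n+1$, with $d_aZ=R_a$ for all $a\in I$. Moreover, a monomial in $(P,\xi_{\cV\setminus W})$ occurs in $Z$ only if it occurs in some $R_a$. The polynomial
\[
T_a(Q-Z)=(T_aQ-R_a)-T_a'Z
\]
has $\ord_W$ at least $n+1$. Since $Z(P,0)=0$, replacing $Q$ by $Q-Z$ preserves $Q(P,0)=1$.

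\emph{Step 3: Earlier properties survive.} Let $W'$ precede $W$, so that $|W'|\ge|W|$, and put $Y=W\cup W'$. Either $Y=W'$ or $|Y|>|W'|$. In both cases $Y$ precedes $W$, so $H(Y)$ holds for $Q$. Since $I\subseteq S(Y)$, every monomial of every $R_a$ has $Y$-degree at least $2^{|Y|}$. Each monomial of $Z$ agrees with one of these outside $\xi_W$, and its $W$-degree is larger by one. Thus
\[
\ord_YZ\ge2^{|Y|}+1 .
\]
If $Y=W'$, this says that $\ord_{W'}Z\ge2^{|W'|}+1$. Otherwise, using $n+1\le2^{|W|}\le2^{|W'|}$, we obtain the same bound:
\[
\ord_{W'}Z\ge2^{|Y|}+1-(n+1)\ge2^{|W'|}+1 .
\]
By \eqref{eq:drop}, $\ord_{W'}(T_iZ)\ge2^{|W'|}$ for every $i$. So $H(W')$ holds for $Q-Z$.

At most $2^{|W|}$ repetitions of Step 2 establish $H(W)$. There are finitely many sets $W$, so the construction terminates.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:span}}
\begin{proof}
(R1) Let $u$ be a slack vector with support $K$. Then $\cB_{\cU(K),K}$ has a nontrivial kernel, and Assumption~\ref{as:minors} forces $|\cU(K)|<|K|$. Conversely, if $K$ is deficient, there is a nonzero $u\in\R^K$ with $(\cB u)_{\cU(K)}=0$. It satisfies \eqref{eq:slack}, and $w^Tu\not\equiv0$ because $\cB u\ne0$.

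(R2) For each $k$, choose an inclusion-minimal deficient set $K_k\subseteq\cS_k$ and a nonzero $u^k\in\R^{K_k}$ with $(\cB u^k)_{\cU(K_k)}=0$. Since the network is single-layer,
\begin{equation}\label{eq:heard}
k\notin\cU(K_k).
\end{equation}

We claim that $K=\bigcup_kK_k$ is deficient. The function $\delta(A)=|A|-|\cU(A)|$ satisfies
\[
\delta(A\cup A')\ge\delta(A)+\delta(A')-\delta(A\cap A'),
\]
because $\cU(A\cap A')\subseteq\cU(A)\cap\cU(A')$. If $A$ is deficient and $K_k\not\subseteq A$, then $\delta(A\cap K_k)\le0$ by minimality, so $A\cup K_k$ is deficient. The claim follows by induction. In particular, there is a generator $o\notin\cU(K)$, and then $K\subseteq\cS_o$.

By Assumption~\ref{as:minors}, the matrices $\cB_{\cU(K),K}$ and $\cB_{\cU(K_k),K_k}$ have full row rank. We can therefore choose the following constant vectors $y$, each with an index $k(y)$ and a leader.
\begin{enumerate}[label=\arabic*)]
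\item Take a basis of $\{y\in\R^K:(\cB y)_{\cU(K)}=0\}$, with $k(y)=1$ and leader $o$.
\item For each $j\in\cU(K)$, take $y\in\R^K$ with $(\cB y)_{\cU(K)}=(e_j)_{\cU(K)}$, with $k(y)=j$ and leader $o$.
\item For each $j\notin K$, take $y\in e_j+\R^{K_j}$ with $(\cB y)_{\cU(K_j)}=0$, with $k(y)=j$ and leader $j$.
\end{enumerate}
The first two groups span $\R^K$, so all three span $\R^N$. In each case $\cB y$ vanishes on $\cU(K_{k(y)})$. For the second group this follows from \eqref{eq:heard}.

Define
\[
F^y(P)=y-\bigl(w(P)^Ty\bigr)E^{k(y)}(P).
\]
Then $w^TF^y=0$. The components of $F^y$ outside $K_{k(y)}$ are constant. Those inside $K_{k(y)}$ depend only on $w^Ty$ and $w^Tu^{k(y)}$, which involve no power in $\cU(K_{k(y)})$. The support of $F^y$ lies in the audience of its leader. So $F^y$ is a trade. The fields $E^k-E^1$ are also trades, led by $o$.

At any point of the box, the span of all these trades and $E^1$ contains every $E^k$, and hence every $y$. It is therefore $\R^N$. The trades lie in the hyperplane $w(P)^\perp$, so they span it.
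\end{proof}

\subsection{Proof of Lemma~\ref{lem:rigid}}
\begin{proof}
We use induction on $|S|$, the empty case being trivial. For $i\in S$, the matrix $\cB_{S,\cU_i}$ has full row rank. So for all $i,l\in S$ there is a derivative $X_{il}$ along a constant direction in $\R^{\cU_i}$ with
\[
X_{il}w_m=\delta_{lm}\quad\text{for all }m\in S .
\]
By hypothesis, $X_{il}g_i=0$. Put $X_l=X_{ll}$. Applying $X_l^2$ to $\sum_iw_ig_i=0$ gives $\sum_{i\ne l}w_iX_l^2g_i=0$. The induction hypothesis for $S\setminus\{l\}$, together with $X_lg_l=0$, shows that $X_l^2g_i=0$ for all $i,l\in S$.

Call a distribution \emph{invariant} if every $X_l$ annihilates it. Apply the splitting $g=(g-w_lX_lg)+w_lX_lg$ for each $l$ in turn. This gives
\[
g_i=\sum_{A\subseteq S}w^Ag_i^A,\qquad w^A=\prod_{l\in A}w_l ,
\]
with invariant $g_i^A$. A polynomial in $(w_l)_{l\in S}$ with invariant coefficients vanishes only if all its coefficients do, as one sees by applying $\prod_lX_l^{\alpha_l}$ for an exponent $\alpha$ of highest total degree. We may therefore compare coefficients.

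The coefficient of $w_i$ in $\sum_mw_mg_m=0$ gives $g_i^\emptyset=0$. Next, the derivative $Y=X_{il}-X_l$ annihilates every $w_m$, $m\in S$, and preserves invariance. For $l\notin A$, the coefficient of $w^A$ in $0=X_{il}g_i=X_lg_i+Yg_i$ gives
\[
g_i^{A\cup\{l\}}=-Yg_i^A .
\]
By induction on $|A|$, all $g_i^A$ vanish.
\end{proof}

\end{document}
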